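# Expressivity of Rotation Equivariant Swarm Controllers: Conservative Fields and a Width Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rotation equivariant flocking controllers can be built from two operations: taking linear combinations of vector features, and rescaling each vector by a function of its length. We determine which control laws these operations can approximate. With one activation layer, the approximable maps are exactly the $\mathrm O(d)$ equivariant maps that are conservative vector fields in each input separately. As a consequence, the ETDAGNN controller of Transue and Wang cannot imitate its own expert at any width, even for two agents. A second activation layer restores universality, provided the first hidden layer is sufficiently overcomplete. For $m\ge d$ input vectors in $\mathbb R^d$, let $D=dm-d(d-1)/2$. We prove that $D$ first-layer channels are necessary, although $m$ channels already determine the input. We also prove that $D+d$ frozen random channels suffice for uniform approximation. In the plane, the threshold therefore lies between $2m-1$ and $2m+1$. The lower bound counts Taylor coefficients, and the upper bound uses the Ax–Schanuel theorem.

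## 1 Introduction

In a decentralized swarm, each agent computes its acceleration from a short list of vectors that summarize the positions and velocities of nearby agents. Tolstaya et al. [19] learn this map with a time-delayed aggregation graph neural network (TDAGNN), trained to imitate the centralized controller of Tanner et al. [18]. Transue and Wang [20] make the network equivariant under rotations and reflections. Their controller, ETDAGNN, flocks comparably with about a quarter of the weights and has a smaller generalization bound.

ETDAGNN reflects three design choices. Its layers only form linear combinations of vectors, with no biases or scalar channels. It compresses each input vector logarithmically. Finally, it "activates once": only the first convolution is followed by an activation. Activating once does not affect the universality of an ordinary network. For the equivariant network, its effect has not been studied, and this raises three questions:

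1. Which equivariant control laws can be approximated by activating once?
2. Is the expert controller among them?
3. What must be added to approximate all of them?

Universality is known for rotation equivariant models with richer features. Villar et al. [21] use general functions of inner products, Jing et al. [13] use scalar channels for invariant targets, and Dym and Maron [8] use tensor products. The linear layers of ETDAGNN are those of vector neurons [4], and its activations are the norm nonlinearities of steerable networks [24]. Ganev et al. [10] prove universality with norm nonlinearities, but their networks have biases and unconstrained weights and are not equivariant.

Two known limitations come from missing linear maps. Finzi et al. [9] show that some tensor types may be unable to communicate. H. Wang [23] notes that real weights cannot apply a quarter turn, which complex weights can (see [12] for a complex-valued controller). Neither limitation concerns $\mathrm O(d)$ equivariant maps from vectors to a vector.

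The closest results are those of Pacini et al. In [16], they describe shallow invariant networks by differential constraints, in the tradition of ridge function theory [15]. In [17], they show that sufficient depth gives universality up to separation. Both papers treat finite groups acting by permutations, with pointwise activations. For width, generic-feature arguments [1, 7] give injectivity at about twice the dimension of the data. Applied here, such arguments would leave a factor of two between the upper and lower bounds. We reduce the gap to the additive term $d$, for any number of inputs.

## 2 Our contributions

We answer the three questions in every spatial dimension.

- We characterize the closure of networks with one activation layer: it consists of the channelwise conservative equivariant maps (Theorem 1).
- We give an explicit, width-independent lower bound on the error of ETDAGNN in imitating its expert. We also exhibit a steering rule for which no ETDAGNN improves on the zero controller (Propositions 2 and 3).
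- We show that two activation layers need at least $D$ first-layer channels for universality, and that $D+d$ suffice (Theorems 4 and 5). The lower bound holds even if a deep network of fixed size produces these channels.

### 2.1 Organization

Section 3 fixes notation and reviews ETDAGNN. Sections 4 and 5 treat one and two activation layers, respectively. The three theorems are proved in the appendix.

## 3 Background

### 3.1 Feature representation and definitions

An input is a matrix $X=[x_1,\dots,x_m]\in\mathbb R^{d\times m}$, whose columns are called *channels*. Let $\mathcal E$ be the space of continuous maps $F:\mathbb R^{d\times m}\to\mathbb R^d$ with $F(QX)=QF(X)$ for all $Q\in\mathrm O(d)$. Closures refer to uniform convergence on compact sets. A subset of $\mathcal E$ is *universal* if its closure is $\mathcal E$.

We assume $m\ge d$. This loses nothing, because for $d>m$ every input can be rotated into $\mathbb R^{m\times m}$. The space of inputs modulo $\mathrm O(d)$ has dimension

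$$D=dm-\frac{d(d-1)}2 ,$$

the number of free entries of an upper triangular $d\times m$ matrix. We write $d\theta$ for the uniform probability measure on $S^{d-1}$.

### 3.2 Equivariant layers and activations

An equivariant convolution of [20] acts as $X\mapsto XW$ for a real matrix $W$. A *radial activation* is a map

$$\sigma(v)=\eta(\|v\|)\frac{v}{\|v\|},\qquad \sigma(0)=0,$$

whose *profile* $\eta:[0,\infty)\to\mathbb R$ is continuous with $\eta(0)=0$. It acts on matrices column by column. The activations $\sigma_{\ln}$ and $\sigma_{\tanh}$ of [20] have profiles $\ln(1+r)$ and $r\tanh r$. Both are homeomorphisms of $\mathbb R^d$.

The networks with one activation layer and arbitrary width form the space

$$\mathcal N_m(\sigma)=\operatorname{span}\{X\mapsto\sigma(Xw):w\in\mathbb R^m\}.$$

Let $\mathcal N_m$ be the sum of these spaces over all radial activations.

**Definition 1 (Complete activation).** A radial activation is *complete* if, for every $R>0$, the functions $r\mapsto\eta(\lambda r)$ with $\lambda>0$ span a dense subspace of $\{h\in C[0,R]:h(0)=0\}$.

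Thus $\overline{\mathcal N_m(\sigma)}=\overline{\mathcal N_m}$ for every complete $\sigma$. Both $\sigma_{\ln}$ and $\sigma_{\tanh}$ are complete (Lemma 7).

### 3.3 ETDAGNN and its expert

Here $d=2$. A neighbor with relative position $r$ and relative velocity $v$ contributes the three vectors $v$, $r/\|r\|^4$ and $r/\|r\|^2$. An agent averages these over its neighbors and appends summaries from $K-1$ earlier time steps, so $m=3K$.

The first convolution covers the whole history, and the last two convolutions compose to a linear map. Hence an ETDAGNN of arbitrary width is a map

$$\Pi(X)=N(\sigma_{\ln}(X)),\qquad N\in\mathcal N_m(\sigma_{\tanh}).\tag{1}$$

The expert's acceleration is limited to Euclidean norm $M$. We take this to mean radial rescaling, $\operatorname{cl}_M(a)=a\min\{1,M/\|a\|\}$. For two agents within communication range, the expert outputs

$$a(r,v)=\operatorname{cl}_M\big(b(r)-v\big),\qquad b(r)=\frac{2r}{\|r\|^4}-\frac{2r}{\|r\|^2}.\tag{2}$$

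## 4 Controllers that activate once

### 4.1 Channelwise conservative maps

**Definition 2 (Channelwise conservative).** A map $F\in\mathcal E$ is *channelwise conservative* if $\oint\langle F(X),dx_j\rangle=0$ whenever one channel $x_j$ traverses a closed piecewise $C^1$ curve and the others stay fixed.

For smooth $F$, writing $\partial_{aj}=\partial/\partial X_{aj}$, this is the system

$$\partial_{aj}F_b=\partial_{bj}F_a\qquad(1\le a,b\le d,\ 1\le j\le m).\tag{3}$$

For a continuous scalar function $f$ on $\mathbb R^m$, define the *spherical average*

$$\mathcal Rf(X)=\int_{S^{d-1}}\theta\,f(X^\top\theta)\,d\theta .$$

This is a group average, as in [25], of a function that sees only a one-dimensional projection of each channel.

**Theorem 1 (One activation layer).** *Let $\sigma$ be complete and $F\in\mathcal E$. The following are equivalent:*

- *(a) $F\in\overline{\mathcal N_m(\sigma)}$.*
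- *(b) $F$ is channelwise conservative.*
- *(c) $F$ lies in the closure of $\{\mathcal Rf:f\in C(\mathbb R^m)\}$.*

Condition (b) is vacuous for $d=1$ and restrictive for every $d\ge2$. For example, the distance-weighted alignment rule $\psi(\|x_2\|)x_1$ violates (3) unless the smooth weight $\psi$ is constant.

### 4.2 Imitation gap

The expert (2) is a radial activation applied to a linear combination of three channels, so it lies in $\overline{\mathcal N_m(\sigma_{\tanh})}$. However, (1) requires it to be conservative in the coordinates $\sigma_{\ln}(X)$, and there it is not.

Consider two-agent initial conditions with a fixed relative position $r$, within communication range, such that $b(r)=\beta e_1$ with $\beta\ge M$. Up to rotation, this holds whenever the agents are close enough. Let the relative velocity range over the boundary $\Gamma$ of the quarter disk $\{\|v\|\le V,\ v_1\le0\le v_2\}$. The input $X(v)$ has first channel $v$, and its other channels do not depend on $v$.

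**Proposition 2 (Imitation gap).** *Let $V>0$ and $\lambda=\ln(1+V)$. Every ETDAGNN satisfies*

$$\max_{v\in\Gamma}\|\Pi(X(v))-a(r,v)\|\ \ge\ \frac{M}{(2+\pi/2)\lambda}\int_0^V\frac{t}{\sqrt{\beta^2+t^2}}\Big(\frac\lambda V-\frac1{1+t}\Big)dt\ >\ 0 .$$

*Proof.* Put $y=\sigma_{\ln}(v)$. The loop $\sigma_{\ln}(\Gamma)$ has length $(2+\pi/2)\lambda$, and $\oint\langle\Pi,dy\rangle=0$ by Theorem 1.

On $\Gamma$ we have $\|b-v\|\ge M$, so $a=-M\nabla_v\|b-v\|$. Traverse $\Gamma$ from $0$ to $-Ve_1$, then along the arc to $Ve_2$, then back to $0$. On the arc, $dy=(\lambda/V)\,dv$. The three pieces contribute

$$-M\lambda,\qquad \frac{M\lambda}{V}\Big(\beta+V-\sqrt{\beta^2+V^2}\Big),\qquad M\int_0^V\frac{t}{\sqrt{\beta^2+t^2}}\frac{dt}{1+t}$$

to $\oint\langle a,dy\rangle$. Their sum is $-M$ times the integral in the statement. Dividing by the length of the loop gives the bound. The integral is positive because both factors are strictly increasing and the second has mean zero. ∎

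With two agents, the features determine the expert's output exactly. The gap is therefore due to the architecture alone.

### 4.3 Steering rules

For $m\ge3$, define

$$F_{\rm turn}(X)=\langle x_1,x_3\rangle x_2-\langle x_2,x_3\rangle x_1 .$$

In the plane, this is $\det[x_1,x_2]$ times the quarter turn of $x_3$. It steers left or right according to the orientation of a pair of vectors, as does the hand-designed obstacle avoidance rule of [20].

**Proposition 3 (No gain over the zero controller).** *Let $X$ be a bounded random input. Suppose that, given the lengths of its channels, their directions are independent and uniform. Then every ETDAGNN satisfies*

$$\mathbb E\|F_{\rm turn}(X)-\Pi(X)\|^2=\mathbb E\|F_{\rm turn}(X)\|^2+\mathbb E\|\Pi(X)\|^2 .$$

*Proof.* By Theorem 1(c), it suffices to show that $\mathbb E[f(\sigma_{\ln}(X)^\top\theta)F_{\rm turn}(X)]=0$ for each $f$ and $\theta$. Put $a_j=\langle x_j,\theta\rangle$. Replacing one channel $x_j$ by $2a_j\theta-x_j$ preserves both the law of $X$ and the vector $\sigma_{\ln}(X)^\top\theta$. Average over the eight combinations of these replacements for $j=1,2,3$. By trilinearity, $F_{\rm turn}$ becomes $F_{\rm turn}(a_1\theta,a_2\theta,a_3\theta)=0$. ∎

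## 5 Controllers that activate twice

For $W\in\mathbb R^{m\times n}$, put $\Phi_W(X)=\sigma_{\tanh}(XW)$. We now consider the networks $N\circ\Phi_W$ with $N\in\mathcal N_n(\sigma)$. Their first hidden layer has $n$ channels, and their second is arbitrarily wide. If $W$ has rank $m$, then $\Phi_W$ is injective, so one might expect $n=m$ to suffice. In fact, about $d$ times as many channels are needed.

### 5.1 Necessary width

A set or map is *definable* if it is definable in the o-minimal structure $\mathbb R_{\rm an,exp}$ [6]. This covers any fixed finite network built from arithmetic, square roots, comparisons, $\exp$ and $\ln$, regarded as a function of its weights and input.

**Theorem 4 (Necessary width).** *Let $\Phi_p:\mathbb R^{d\times m}\to\mathbb R^{d\times n}$, $p\in\mathbb R^q$, be continuous equivariant maps such that $(p,X)\mapsto\Phi_p(X)$ is definable. Suppose $n<D$. Then for every nonempty open $U\subset\mathbb R^{d\times m}$ there is a smooth $F\in\mathcal E$ with*

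$$\inf_{p\in\mathbb R^q,\ N\in\mathcal N_n}\ \int_U\|F(X)-N(\Phi_p(X))\|\,dX>0 .$$

All weights are trainable and unbounded here, and each neuron of $N$ may have its own radial activation.

The reason is a count of Taylor coefficients. The Taylor polynomials of order $k$ available to the last activation layer span $O(k^n)$ dimensions, while a general target needs on the order of $k^D$. Each $\Phi_p$ therefore forces a differential equation on the output. The proof controls these equations uniformly in $p$.

### 5.2 Sufficient width

**Theorem 5 (Sufficient width).** *Let $\sigma$ be complete and $n\ge D+d$. Suppose the entries of $W\in\mathbb R^{m\times n}$ are algebraically independent over $\mathbb Q$, which holds for almost every $W$. Then $\{N\circ\Phi_W:N\in\mathcal N_n(\sigma)\}$ is universal.*

One matrix $W$ serves all targets, accuracies and compact sets. The proof starts from the identity

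$$F(X)=d\int\theta\,\langle F(X),\theta\rangle\,d\theta .\tag{4}$$

By Theorem 1, it would be enough to write $\langle F(X),\theta\rangle$ as a continuous function of $\Phi_W(X)^\top\theta$. Because (4) is an average, it suffices that, for each $X$, this vector identify $(X,\theta)$ up to symmetry for *almost every* $\theta$. A failure would produce an analytic curve of collisions, which we exclude with Ax's theorem.

### 5.3 Planar flocking

Restoring the activation after the second convolution of ETDAGNN gives the controllers

$$X\mapsto N\big(\sigma_{\tanh}(\sigma_{\ln}(X)W)\big),\qquad W\in\mathbb R^{m\times n},\quad N\in\mathcal N_n(\sigma_{\tanh}).\tag{5}$$

**Corollary 6.** *For $d=2$, the controllers (5) are universal if $n\ge2m+1$, and they are not universal if $n\le2m-2$.*

*Proof.* Here $D=2m-1$. The negative statement follows from Theorem 4. For the positive one, apply Theorem 5 to $F\circ\sigma_{\ln}^{-1}$. ∎

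The controller in [20] has 16 channels in each hidden layer. Its weight count $416=48K+272$ corresponds to $K=3$ and $m=9$. The threshold is then 17, 18 or 19 channels. With 16 channels in the first hidden layer, even an activated second layer of unlimited width is not universal.

## 6 Conclusion

Activating once restricts an equivariant vector network to channelwise conservative maps. Combined with logarithmic normalization, this excludes the flocking expert itself. Activating twice removes the restriction once the first hidden layer reaches a threshold between $D$ and $D+d$ channels.

We have not determined the exact threshold within this window, and we give no rate for the second-layer width. Theorems 4 and 5 concern maps on the full feature space, so a particular flocking task may need fewer channels.

## Appendix A Proofs

### A.1 Preliminaries

We use the following standard facts about definable sets and maps [5, 6].

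- **(O1)** Definability is preserved by first-order constructions, including differentiation. Definable sets are Borel. A definable subset of a Euclidean space or sphere with positive measure has nonempty interior.
- **(O2)** One can choose a point definably from each member of a definable family of nonempty sets.
- **(O3)** A definable map on an open set is real analytic outside a closed null set.
- **(O4)** The members of a definable family of subsets of $\mathbb R$ have a uniformly bounded number of connected components.

We also use two classical theorems.

**Ax's theorem [2].** *Let $y_1,\dots,y_\ell$, with $\ell\ge1$, be germs of holomorphic functions of one variable. Suppose that no nontrivial rational linear combination of them is constant. Then $\mathbb C(y_1,\dots,y_\ell,e^{y_1},\dots,e^{y_\ell})$ has transcendence degree at least $\ell+1$ over $\mathbb C$.*

**Chevalley's theorem [11, Theorem 13.1.3].** *For a morphism $\pi$ of complex algebraic sets and any $j$, the set of points $x$ at which $\pi^{-1}(\pi(x))$ has local dimension at least $j$ is closed.*

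**Lemma 7.** *The activations $\sigma_{\ln}$ and $\sigma_{\tanh}$ are complete.*

*Proof.* Both profiles are analytic at $0$, with nonzero Taylor coefficients in every even degree $2k\ge2$. Suppose a signed measure $\nu$ on $[0,R]$ annihilates every $\eta(\lambda r)$. Expanding in small $\lambda$ gives $\int r^{2k}d\nu=0$ for all $k\ge1$. By the Weierstrass theorem in the variable $r^2$, $\nu$ annihilates every continuous function vanishing at $0$. The Hahn–Banach theorem gives the claim. ∎

**Lemma 8.** *For every continuous $f$, we have $\mathcal Rf\in\overline{\mathcal N_m}$.*

*Proof.* The powers $y\mapsto(w\cdot y)^k$ span the polynomials, so by the Weierstrass theorem we may take $f$ to be such a power. The integral $\int\theta\langle\theta,v\rangle^kd\theta$ vanishes for even $k$. For odd $k$, it is a positive constant times $\|v\|^{k-1}v$. Now put $v=Xw$. ∎

### A.2 One activation layer

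**Lemma 9.** *Every equivariant polynomial solution of (3) equals $\mathcal Rf$ for a polynomial $f$.*

*Proof.* Homogeneous components are again equivariant solutions, so let $F$ be homogeneous of degree $k$. For $\mathbf j=(j_1,\dots,j_k)$, define the constant tensor

$$A^{\mathbf j}_{a_0a_1\dots a_k}=\partial_{a_1j_1}\cdots\partial_{a_kj_k}F_{a_0}.$$

By (3), it is unchanged when $a_0$ is exchanged with any $a_i$, so it is symmetric. By equivariance, it is $\mathrm O(d)$ invariant.

A symmetric tensor is determined by its associated form. An invariant form of degree $k+1$ on $\mathbb R^d$ is zero for even $k$ and a multiple of $\|v\|^{k+1}$ for odd $k$. Hence $A^{\mathbf j}=t_{\mathbf j}\int\theta^{\otimes(k+1)}d\theta$ for a scalar $t_{\mathbf j}$. Taylor's formula gives $F=\mathcal Rf$ with $f(y)=\frac1{k!}\sum_{\mathbf j}t_{\mathbf j}y_{j_1}\cdots y_{j_k}$. ∎

The next proof uses the compatibility of derivatives with polynomial projections on a ball, which is familiar from spectral approximation [14].

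**Lemma 10.** *Every channelwise conservative $F\in\mathcal E$ lies in the closure of the equivariant polynomial solutions of (3).*

*Proof.* Convolution with a radial mollifier on $\mathbb R^{d\times m}$ preserves equivariance and Definition 2. We may therefore assume that $F$ is smooth and solves (3).

Let $B_R$ be the Frobenius ball of radius $R$. Let $P^{(k)}$ be the $L^2(B_R)$ projection of $F$ onto the polynomial maps of degree at most $k$. The projection commutes with the action of $\mathrm O(d)$, so $P^{(k)}$ is equivariant. Fix $a,b,j$ and put

$$h=\partial_{aj}P^{(k)}_b-\partial_{bj}P^{(k)}_a,\qquad\chi=(R^2-\|X\|_F^2)\,h .$$

The polynomial $\chi$ vanishes on $\partial B_R$, and its first derivatives have degree at most $k$. Therefore

$$\int_{B_R}h\chi=\int_{B_R}\big(P^{(k)}_a\partial_{bj}\chi-P^{(k)}_b\partial_{aj}\chi\big)=\int_{B_R}\big(F_a\partial_{bj}\chi-F_b\partial_{aj}\chi\big)=0 .$$

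Thus $h=0$, and $P^{(k)}$ solves (3).

Let $\zeta$ be a radial mollifier supported in $B_1$. Each $P^{(k)}*\zeta$ is an equivariant polynomial solution. Since $P^{(k)}\to F$ in $L^2(B_R)$, these converge to $F*\zeta$ uniformly on $B_{R-1}$. Finally, $F*\zeta$ is arbitrarily close to $F$ on this ball when $\zeta$ has small support. ∎

**Proof of Theorem 1.** Let $H$ be a primitive of the profile of $\sigma$. If $w_j\ne0$, the field $x_j\mapsto\sigma(Xw)$ is the gradient of $H(\|Xw\|)/w_j$. If $w_j=0$, it is constant. Vanishing circulation passes to linear combinations and locally uniform limits, so (a) implies (b). Lemmas 9 and 10 show that (b) implies (c). Lemma 8 and completeness show that (c) implies (a). ∎

### A.3 Necessary width

Counting Taylor coefficients is a classical way to obstruct representation by superpositions [22]. Lemma 12 is a simple case of the uniform regularity estimates of tame geometry [26].

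Call $N\in\mathcal N_n$ *polynomial* if it is a sum of maps $Y\mapsto h(\|Yw\|^2)Yw$, with each $h$ a polynomial. These are dense in $\mathcal N_n$, because every profile is a locally uniform limit of odd polynomials.

**Lemma 11.** *For every $k$, there is a space $\mathcal P_k$ of polynomial maps $\mathbb R^{d\times n}\to\mathbb R^d$, of dimension at most $(2k+2)^n$, with the following property. At each point, each polynomial $N\in\mathcal N_n$ agrees to order $k$ with a member of $\mathcal P_k$.*

*Proof.* Let $\mathcal P_k$ be the span of the maps $\|Yw\|^{2j}Yw$ with $j\le k$ and $w\in\mathbb R^n$. Expand these in monomials of $w$. At most $(2k+2)^n$ monomials occur, each for only one $j$, and their coefficients span a space containing $\mathcal P_k$.

Given $Y_0$, replace $h$ by its Taylor polynomial of degree $k$ at $\|Y_0w\|^2$. This changes $h(\|Yw\|^2)Yw$ by $O(\|Y-Y_0\|_F^{k+1})$ and puts it in $\mathcal P_k$. ∎

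In the next two lemmas, $C\subset\mathbb R^D$ is an open cube, and all cubes are parallel to the axes.

**Lemma 12.** *Let $c(p,t)$ be a bounded definable map on $\mathbb R^q\times C$. Let $\Omega_p\subset C$ be a definable family of open sets of full measure on which $c(p,\cdot)$ is $C^{k+1}$. There are $\varepsilon,B>0$ such that every $\Omega_p$ contains a cube of side $\varepsilon$ on which all derivatives of $c(p,\cdot)$ of order at most $k+1$ are bounded by $B$.*

*Proof.* Rescale so that $C=(0,1)^D$. We first claim that, for each such derivative $g$ of a component, the measure of $\{t\in\Omega_p:|g|>B\}$ tends to zero as $B\to\infty$, uniformly in $p$.

This is clear in order zero. Suppose it holds for $g$, of order at most $k$. By (O4), the set

$$\{t\in\Omega_p:|g|\le B,\ |\partial_jg|>B'\}$$

meets every line parallel to $e_j$ in at most $\kappa$ intervals, with $\kappa$ independent of $p,B,B'$. On each interval, $\partial_jg$ has constant sign, so the interval has length at most $2B/B'$. The set therefore has measure at most $2\kappa B/B'$. Taking first $B$ and then $B'$ large proves the claim for $\partial_jg$.

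Choose $B$ so that the set $A^0_p\subset\Omega_p$ where all the bounds hold has measure at least $1/2$. For $j=1,\dots,D$, define

$$A^j_p=\{t:t+[0,\varepsilon]e_j\subset A^{j-1}_p\}.$$

These families are definable in $(p,\varepsilon)$. On a line parallel to $e_j$, each component of $A_p^{j-1}$ loses length at most $\varepsilon$. By (O4), each step loses measure at most $\kappa'\varepsilon$, with $\kappa'$ independent of $p$ and $\varepsilon$. For small $\varepsilon$, every $A_p^D$ thus contains a point $t$, and $t+[0,\varepsilon]^D\subset A^0_p$. ∎

**Lemma 13.** *Given $k,\varepsilon,B$, there is $u\in C_c^\infty(C)$ with the following property. On no open subcube of side $\varepsilon/2$ does $u$ satisfy an equation $\sum_{|\alpha|\le k}c_\alpha\partial^\alpha u=0$ whose coefficients are $B$-Lipschitz in the $\ell^1$ distance and obey $\max_\alpha|c_\alpha|\equiv1$.*

*Proof.* Fix $0<\delta<\min\{\varepsilon/4,1/B\}$. Choose pairwise disjoint finite sets $E_\alpha\subset C$, for $|\alpha|\le k$, each $\delta$-dense in the $\ell^1$ distance. Choose $u$ equal to $(t-t_0)^\alpha/\alpha!$ near each $t_0\in E_\alpha$.

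An equation on a subcube forces $c_\alpha$ to vanish at the points of $E_\alpha$ in that subcube. At its center we then have $|c_\alpha|\le B\delta<1$ for all $\alpha$, a contradiction. ∎

**Proof of Theorem 4.** *Step 1: reduction to $D$ variables.* Let $\mathcal T\subset\mathbb R^D$ be the open set of upper triangular $d\times m$ matrices with positive diagonal. If the first $d$ columns of $X$ are independent, QR factorization gives $X=QT(X)$ with a unique $T(X)\in\mathcal T$. The map $T$ is smooth, invariant, and the identity on $\mathcal T$, so it is a submersion. By the local form of a submersion, there are a cube $C$ with closure in $\mathcal T$ and a constant $\gamma>0$ such that

$$\int_U h(T(X))\,dX\ge\gamma\int_Ch(t)\,dt\qquad\text{for all measurable }h\ge0 .\tag{6}$$

*Step 2: a differential equation for each $p$.* Since $n<D$, we can fix $k$ with $\binom{k+D}{D}>(2k+2)^n$. At each $t\in C$ near which $\Phi_p|_C$ is $C^k$, consider the linear system

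$$\sum_{|\alpha|\le k}c_\alpha\,\partial_t^\alpha\big[P_1(\Phi_p(t))\big]=0\qquad(P\in\mathcal P_k),$$

where the subscript $1$ denotes the first component. It has more unknowns than independent equations. By (O2), it has a definable solution $c(p,t)$ with $\max_\alpha|c_\alpha|=1$. Put $c=0$ at the remaining points.

Let $\Omega_p$ be the set of points near which $\Phi_p|_C$ is $C^k$ and $c(p,\cdot)$ is $C^{k+1}$. It has full measure by (O3). By Lemma 11 and the chain rule, every polynomial $N\in\mathcal N_n$ satisfies

$$\sum_\alpha c_\alpha(p,t)\,\partial_t^\alpha\big[N_1(\Phi_p(t))\big]=0\qquad(t\in\Omega_p).\tag{7}$$

*Step 3: the target.* Take $\varepsilon,B$ from Lemma 12 and $u$ from Lemma 13. Define $F(X)=u(T(X))\,x_1/\|x_1\|$, extended by zero. This map is smooth and equivariant, and $F_1=u$ on $C$.

Suppose the infimum in the theorem is zero. The error $\|F-N\circ\Phi_p\|$ is invariant, so (6) gives $p_i$ and $N^{(i)}$ such that $u_i=N^{(i)}_1\circ\Phi_{p_i}\to u$ in $L^1(C)$. Each $\Phi_{p_i}(C)$ is bounded, so we may take $N^{(i)}$ polynomial.

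Along a subsequence, the cubes supplied by Lemma 12 contain a common open cube $C'$ of side $\varepsilon/2$. By Arzelà–Ascoli, a further subsequence of $c(p_i,\cdot)$ converges in $C^k(C')$. Its limit $c^*$ is $B$-Lipschitz in the $\ell^1$ distance, with $\max_\alpha|c^*_\alpha|\equiv1$. For $\chi\in C_c^\infty(C')$, equation (7) gives

$$\int u_i\sum_\alpha(-1)^{|\alpha|}\partial^\alpha\big(c_\alpha(p_i,\cdot)\chi\big)=0 .$$

Passing to the limit shows that $\sum_\alpha c^*_\alpha\partial^\alpha u=0$ on $C'$. This contradicts Lemma 13. ∎

### A.4 Sufficient width

Fix $W=[w_1,\dots,w_n]$ as in Theorem 5 and write $\Phi=\Phi_W$. Any $m$ columns of $W$ are linearly independent. Hence $\Phi$ is injective and preserves rank. The same formula defines $\Phi$ on $\mathbb R^{\rho\times m}$ for every $\rho\le d$.

Call $(X,\theta)\in\mathbb R^{\rho\times m}\times S^{\rho-1}$ *identifiable* if every pair $(X',\theta')$ in this space with $\Phi(X')^\top\theta'=\Phi(X)^\top\theta$ equals $(QX,Q\theta)$ for some $Q\in\mathrm O(\rho)$.

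**Lemma 14.** *Suppose that for every $1\le\rho\le d$ and every $X\in\mathbb R^{\rho\times m}$ of rank $\rho$, the pair $(X,\theta)$ is identifiable for almost every $\theta$. Then $\{N\circ\Phi:N\in\mathcal N_n\}$ is universal.*

*Proof.* Let $\nu$ be a compactly supported finite $\mathbb R^d$-valued measure that annihilates every $N\circ\Phi$. By Hahn–Banach, it suffices to show that $\nu$ annihilates $\mathcal E$. We use induction on $d$, the case $d=0$ being trivial.

The map $z(X,\theta)=(X^\top X,X^\top\theta)$ records the Gram matrix of $[X,\theta]$, so its fibers are the $\mathrm O(d)$ orbits. It is proper, so continuous invariant functions descend continuously to its image $Z$. In particular, $\Phi(X)^\top\theta=\Psi(z(X,\theta))$ for a continuous definable $\Psi:Z\to\mathbb R^n$.

Let $\mu$ be the image under $z$ of the signed measure $\langle\theta,d\nu(X)\rangle\,d\theta$. By Lemma 8, every continuous $f$ on $\mathbb R^n$ satisfies

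$$\int f\circ\Psi\,d\mu=\int\langle\mathcal Rf(\Phi(X)),d\nu(X)\rangle=0 .$$

Thus $\Psi_*\mu=0$. Let $I\subset Z$ be the definable set of points that are alone in their $\Psi$-fiber. For compact $E\subset I$, we have $\mu(E)=(\Psi_*\mu)(\Psi(E))=0$. By regularity, $\mu$ vanishes on $I$.

Let $Z_d\subset Z$ correspond to inputs of rank $d$. By the hypothesis and Fubini's theorem, $Z_d\setminus I$ is $|\mu|$-null. Hence $\mu$ vanishes on $Z_d$. For $F\in\mathcal E$, write $d\,\langle F(X),\theta\rangle=g(z(X,\theta))$. Then (4) gives

$$\int_{\operatorname{rank}X=d}\langle F,d\nu\rangle=\int_{Z_d}g\,d\mu=0 .$$

So the full-rank part of $\nu$ annihilates $\mathcal E$. The remainder $\nu'$ therefore annihilates every $N\circ\Phi$.

For $X$ of rank less than $d$, choose $Q(X)\in\mathrm O(d)$ definably so that the last row of $Q(X)X$ is zero. By reflection equivariance, every $F\in\mathcal E$ restricts to an $\mathrm O(d-1)$ equivariant map $\tilde F:\mathbb R^{(d-1)\times m}\to\mathbb R^{d-1}$. Push $Q(X)\,d\nu'(X)$ forward under $X\mapsto Q(X)X$ and discard its last component. The resulting measure $\tilde\nu$ satisfies

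$$\int\langle F,d\nu'\rangle=\int\langle\tilde F,d\tilde\nu\rangle\qquad(F\in\mathcal E).$$

Every network in dimension $d-1$ is the restriction of the network with the same weights and profiles in dimension $d$. Thus $\tilde\nu$ annihilates these networks, and the induction hypothesis shows that $\nu'$ annihilates $\mathcal E$. ∎

It remains to verify the hypothesis of Lemma 14. We combine Ax's theorem with a dimension bound, following a pattern from the theory of unlikely intersections [3].

**Lemma 15.** *Let $\mathcal S$ be a closed algebraic cone of complex symmetric $m\times m$ matrices, defined over a subfield $\Bbbk\subset\mathbb C$. Let $w_1,\dots,w_{n'}\in\mathbb C^m$ have entries that are algebraically independent over $\Bbbk$. For every subspace $L\subset\mathbb C^{n'}$ defined over $\mathbb Q$ and every $c\in\mathbb C^{n'}$,*

$$\dim\{(G,r)\in\mathcal S\times(c+L):r_i^2=w_i^\top Gw_i\text{ for all }i\}\le\max\{0,\ \dim\mathcal S+\dim L-n'\}.$$

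*Proof.* First let $c=0$. The only solution with $G=0$ is the origin. Now let the $w_i$ vary, and consider all solutions $(G,r,w_1,\dots,w_{n'})$ with $G\ne0$. For fixed $(G,r)$, each $w_i$ lies on a hypersurface. These solutions therefore form a set of dimension at most $\dim\mathcal S+\dim L+n'(m-1)$.

Project this set to $\mathbb C^{mn'}$. Outside a proper algebraic subset defined over $\Bbbk$, the fibers are empty or have dimension at most $\dim\mathcal S+\dim L-n'$. By algebraic independence, the given $w_i$ avoid that subset.

For general $c$, let $\mathcal A$ be the set of solutions in $\mathcal S\times\mathbb C^{n'}$. Define $\pi:\mathcal A\to\mathbb C^{n'}/L$ by $\pi(G,r)=r+L$. The scalings $(G,r)\mapsto(t^2G,tr)$, for $t\ne0$, permute the fibers of $\pi$. The set where the local fiber dimension is at least $j$ is thus invariant under scaling, and it is closed by Chevalley's theorem. If nonempty, it contains the origin. Hence no fiber has larger dimension than $\pi^{-1}(0)$. ∎

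**Lemma 16.** *The hypothesis of Lemma 14 holds.*

*Proof.* The quantity $D+d$ increases with $d$ for $d\le m$, so it suffices to treat $\rho=d$. Fix $X$ of rank $d$, and suppose that $(X,\theta)$ is not identifiable for a set of $\theta$ of positive measure.

By (O1) and (O2), there are an open cap $O\subset S^{d-1}$ and definable maps $X'(\theta),\theta'(\theta)$ on $O$ such that

$$\Phi(X')^\top\theta'=\Phi(X)^\top\theta\tag{8}$$

and $(X',\theta')$ is never in the orbit of $(X,\theta)$. For $d=1$, the cap is a single point. By rotating the pair, we may choose $X'$ in row echelon form.

Let $J=\{i:Xw_i=0\}$, and let $W_J$ be the corresponding submatrix of $W$. Since $X\ne0$, we have $|J|<m$, so the columns of $W_J$ are independent. Shrinking $O$ and using (O1) and (O3), we may assume that:

- $X'$ and $\theta'$ are analytic on $O$;
- the pivot positions of $X'$ and the rank $s$ of $X'W_J$ are constant on $O$;
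- $\langle\theta,Xw_i\rangle\ne0$ on $O$ for every $i\notin J$.

Put $G=X'^\top X'$.

*Case 1: $G$ is constant on $O$.* After rotating each pair, we may assume that $X'$ is constant. Since $O$ spans $\mathbb R^d$, (8) shows that the row space of $\Phi(X')$ contains that of $\Phi(X)$. Both matrices therefore have rank $d$, and $\Phi(X)^\top=\Phi(X')^\top Q$ for a $d\times d$ matrix $Q$.

By (8), $\theta'=Q\theta$. Thus $\|Q\theta\|=1$ on $O$, which makes $Q$ orthogonal. Then $\Phi(X')=Q\Phi(X)=\Phi(QX)$, so $X'=QX$. This contradicts the choice of $(X',\theta')$.

*Case 2: $G$ is not constant on $O$.* Restrict to a great-circle arc $\theta(t)$ in $O$ along which $G$ is not constant. Regard all quantities as germs of holomorphic functions of $t$. Let $\delta\ge1$ be the transcendence degree of $\mathbb C(G)$ over $\mathbb C$.

The coordinates of (8) read

$$\langle\theta',X'w_i\rangle\tanh\|X'w_i\|=\langle\theta,Xw_i\rangle\tanh\|Xw_i\|.\tag{9}$$

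For $i\in J$, this gives $\langle\theta',X'w_i\rangle=0$, so $s\le d-1$. For $i\notin J$, both sides are nonzero, so $r_i=\|X'w_i\|$ is analytic. Let $\ell$ be the dimension of the $\mathbb Q$-span of $(r_i)_{i\notin J}$ modulo constants. We bound $\ell$ from below and from above.

*Lower bound on $\ell$.* Let $\Bbbk$ be the field generated over $\mathbb Q$ by the entries of $W_J$. Choose $A\in\mathrm{GL}_m(\Bbbk)$ with $AW_J=[e_1,\dots,e_{|J|}]$. The first $|J|$ columns of $X'A^{-1}$ have rank $s$. Rotating this matrix into row echelon form gives

$$G=A^\top T^\top TA,$$

where $T$ is upper triangular and $T_{s+1,j}=0$ for $s<j\le|J|$. Complex matrices $T$ with this pattern form a space of dimension $D-|J|+s$. The Zariski closure $\mathcal S$ of the corresponding matrices $G$ is a cone defined over $\Bbbk$, of at most this dimension.

The curve $(r_i(t))_{i\notin J}$ lies in a translate of an $\ell$-dimensional rational subspace. The Zariski closure of the curve $(G(t),(r_i(t))_{i\notin J})$ has dimension $\delta\ge1$. Applying Lemma 15 to the $n-|J|$ columns outside $J$ gives

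$$\delta\le(D-|J|+s)+\ell-(n-|J|).$$

Since $n\ge D+d$, it follows that

$$\ell\ge\delta+d-s\ge1 .\tag{10}$$

*Upper bound on $\ell$.* If row $a$ of $X'$ has its pivot in column $j_a$, then

$$X'_{aj_a}X'_{aj}=G_{j_aj}-\sum_{b<a}X'_{bj_a}X'_{bj}.$$

By induction on $a$, taking $j=j_a$ first, all entries of $X'$ are algebraic over $\mathbb C(G)$. So are the $r_i$, since $r_i^2=w_i^\top Gw_i$.

The vector $\theta'$ lies in the kernel of $(X'W_J)^\top$, a subspace of dimension $d-s$ defined over $\mathbb C(X')$. It also satisfies $\theta'^\top\theta'=1$. It therefore adds at most $d-s-1$ to the transcendence degree. The vector $\theta$ lies on a fixed circle and adds at most $1$. Hence the field

$$\mathbb K=\mathbb C\big(X',(r_i)_{i\notin J},\theta',\theta\big)$$

has transcendence degree at most $\delta+d-s$.

The numbers $\tanh\|Xw_i\|$ are constants, because $X$ is fixed. For $i\notin J$, equation (9) therefore shows that $\tanh r_i\in\mathbb K$, and so

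$$e^{2r_i}=\frac{1+\tanh r_i}{1-\tanh r_i}\in\mathbb K .$$

Apply Ax's theorem to $\ell$ of the functions $2r_i$ that are rationally independent modulo constants. It gives $\ell+1\le\delta+d-s$, contradicting (10). ∎

**Proof of Theorem 5.** By Lemmas 14 and 16, $\{N\circ\Phi_W:N\in\mathcal N_n\}$ is universal. Since $\sigma$ is complete and $\Phi_W$ maps compact sets to compact sets, we may replace $\mathcal N_n$ by $\mathcal N_n(\sigma)$. ∎

## References

1. Amir, T., Gortler, S.J., Avni, I., Ravina, R., Dym, N.: Neural injective functions for multisets, measures and graphs via a finite witness theorem. NeurIPS (2023). arXiv:2306.06529
2. Ax, J.: On Schanuel's conjectures. Ann. of Math. **93**, 252–268 (1971)
3. Bombieri, E., Masser, D., Zannier, U.: Anomalous subvarieties—structure theorems and applications. Int. Math. Res. Not. (2007)
4. Deng, C., et al.: Vector neurons: A general framework for SO(3)-equivariant networks. ICCV (2021). arXiv:2104.12229
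5. van den Dries, L.: Tame Topology and O-minimal Structures. Cambridge University Press (1998)
6. van den Dries, L., Miller, C.: On the real exponential field with restricted analytic functions. Israel J. Math. **85**, 19–56 (1994)
7. Dym, N., Gortler, S.J.: Low-dimensional invariant embeddings for universal geometric learning. Found. Comput. Math. (2025)
8. Dym, N., Maron, H.: On the universality of rotation equivariant point cloud networks. ICLR (2021)
9. Finzi, M., Welling, M., Wilson, A.G.: A practical method for constructing equivariant multilayer perceptrons for arbitrary matrix groups. ICML (2021). arXiv:2104.09459
10. Ganev, I., van Laarhoven, T., Walters, R.: Universal approximation and model compression for radial neural networks. arXiv:2107.02550
11. Grothendieck, A.: Éléments de géométrie algébrique IV, troisième partie. Publ. Math. IHÉS **28** (1966)
12. Honor, S., Abdelnaby, M., Leahy, K.: Complex-valued GNNs for distributed basis-invariant control of planar systems. arXiv:2604.02615 (2026)
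13. Jing, B., Eismann, S., Suriana, P., Townshend, R.J.L., Dror, R.: Learning from protein structure with geometric vector perceptrons. ICLR (2021). arXiv:2009.01411
14. Li, H., Xu, Y.: Spectral approximation on the unit ball. SIAM J. Numer. Anal. **52** (2014)
15. Lin, V.Ya., Pinkus, A.: Fundamentality of ridge functions. J. Approx. Theory **75**, 295–311 (1993)
16. Pacini, M., Santin, G., Lepri, B., Trivedi, S.: On universality classes of equivariant networks. NeurIPS (2025). arXiv:2506.02293
17. Pacini, M., Petrache, M., Lepri, B., Trivedi, S., Walters, R.: On universality of deep equivariant networks. ICLR (2026). arXiv:2510.15814
18. Tanner, H., Jadbabaie, A., Pappas, G.: Stable flocking of mobile agents, I: Fixed topology. IEEE Conference on Decision and Control (2003)
19. Tolstaya, E., Gama, F., Paulos, J., Pappas, G., Kumar, V., Ribeiro, A.: Learning decentralized controllers for robot swarms with graph neural networks. Conference on Robot Learning, 671–682 (2020)
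20. Transue, T., Wang, B.: Learning decentralized swarms using rotation equivariant graph neural networks. arXiv:2502.17612 (2025)
21. Villar, S., Hogg, D.W., Storey-Fisher, K., Yao, W., Blum-Smith, B.: Scalars are universal: Equivariant machine learning, structured like classical physics. NeurIPS (2021)
22. Vitushkin, A.G.: On Hilbert's thirteenth problem and related questions. Russian Math. Surveys **59** (2004)
23. Wang, H.: Exact equivariance, kept through training, buys zero-shot generalisation across the symmetry group. arXiv:2606.03003 (2026)
24. Weiler, M., Cesa, G.: General E(2)-equivariant steerable CNNs. NeurIPS (2019)
25. Yarotsky, D.: Universal approximations of invariant maps by neural networks. Constr. Approx. **55**, 407–474 (2022)
26. Yomdin, Y., Comte, G.: Tame Geometry with Application in Smooth Analysis. Lecture Notes in Mathematics 1834, Springer (2004)
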